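# When Input-Penalized Neural Networks Must Discard a Relevant Feature: A Sharp Threshold under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse neural networks usually choose their inputs through a lasso-type penalty on the first layer. We show that this penalty has a statistical cost that no choice of depth, activation, loss or upper-layer regularization removes. Consider $n$ observations of $p$ independent standard Gaussian features, one of them relevant, with no rescaling of the columns. Let $\tau=(\log p)/n\to0$. Suppose that $n$, the first-layer width, the size of the tuning grid and the inverse conditional class probabilities are at most $p^{o(1)}$. Let $J(\tau)$ be the Wasserstein Moreau envelope of the mutual information between the relevant feature and the label. If $\limsup J(\tau)/\tau<1$, then with probability tending to one every global minimizer gives that feature weight zero. If $\liminf J(\tau)/\tau>1$, a lasso-penalized criterion tailored to the distribution keeps it. For class probability $(1+a\sin kx_1)/2$, with $a$ fixed and integer $k\le p$ tending to infinity, the critical sample size is $(2k/a)\log p$, whereas marginal screening needs $O(\log p)$. The negative result extends to polynomial dimension and yields an exponential gap in sample size. A coarser version covers uniform features and bridge penalties.

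**Keywords:** high-dimensional classification; Bayes risk; sparse group lasso; neural network; lower bound; optimal transport

## 1. Introduction

Classification problems with far more features than observations are common in genomics and imaging. A popular approach penalizes the weights leaving each input of a neural network, so that most inputs are dropped, and leaves the nonlinear structure to the upper layers. Feng and Simon [6] use the sparse group lasso for this purpose, Dinh and Ho [5] use the group lasso followed by an adaptive step, and LassoNet [14] uses a hierarchical penalty. Yang and Maiti [19] study the estimator of [6] with one hidden layer. They state conditions under which its classification risk tends to the Bayes risk, and they contemplate dimensions as large as $p=O(\exp(n))$. They also suggest changing the penalty on the hidden layer. This raises the question of how much can be gained by changing everything above the input layer.

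Much of the available theory gives sufficient conditions, either for prediction [1,6,13] or for selection [5,17]. The closest negative results are of two kinds. Information-theoretic bounds [7,16] apply to all procedures, so they cannot reveal a cost of the penalty. Other bounds concern a class of methods: local optima of separably penalized least squares on a specially built design [20], sparse linear interpolators [4], and rotation-invariant algorithms [9], a class that excludes feature-wise penalties. We know of no earlier result that separates the global optima of input-penalized networks, over all architectures and losses, from what the data allow.

In this paper, we prove such a result for independent Gaussian features and find its exact constant. The usual benchmark for locating one relevant feature compares its mutual information with $(\log p)/n$ [16]. Under an input penalty, the mutual information must be replaced by its Moreau envelope in Wasserstein space, with step size also equal to $(\log p)/n$. The envelope can be much smaller, because it ignores dependence that a short displacement of the feature would destroy. Below the threshold, the feature is removed altogether. In our examples the fitted network then has risk exactly $1/2$, at sample sizes where a simple screening rule recovers the Bayes classifier.

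Like [6,19], we study global minimizers. The lower bound requires $p$ to be much larger than $n^2$ times the first-layer width times the number of tunings tried. The constant is sharp for the whole class of criteria when these factors are $p^{o(1)}$. A particular architecture may need more data.

Section 2 describes the estimators. Section 3 gives the assumptions and theorems, and Section 4 works out four examples. Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2. The Classification Problem and Input Penalties

Let $P(Y=1\mid X=x)=f(x)$, with $X\in\mathbb R^p$ and $Y\in\{0,1\}$. A classifier $C$ has risk $R(C)=P(C(X)\ne Y)$, which the Bayes classifier $C^*$ minimizes. From $n$ independent observations we form the label vector $y$ and the $n\times p$ design matrix $\mathbf X$, with columns $x_{(j)}$. The input weight matrix $\theta$ is $p\times m$, with rows $\theta_{(j)}$.

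The estimator of [19] minimizes

$$-\frac1n l(\theta,t,\beta,b)+\lambda\sum_{j=1}^p\big(\alpha\|\theta_{(j)}\|_2+(1-\alpha)\|\theta_{(j)}\|_1\big)\tag{1}$$

subject to $\|\beta\|_2^2+\|t\|_2^2+b^2\le K$. Here $\lambda>0$ and $l$ is the logistic log-likelihood of the network $b+\beta^T\psi(t+\theta^Tx)$. We retain two properties of (1): the features enter only through $\mathbf X\theta$, and the penalty is homogeneous.

**Definition 1.** *An input-penalized criterion of width $m$ and degree $q\in(0,1]$ is*

$$F(\theta)=\Phi(\mathbf X\theta,y)+\sum_{j=1}^p\omega(\theta_{(j)}).\tag{2}$$

*Here $\Phi$ and $\omega$ are nonrandom Borel functions with values in $[0,\infty]$, $\omega$ vanishes exactly at zero, and $\omega(cv)=|c|^q\omega(v)$ for $c\neq0$. The degree is one unless stated otherwise. A minimizer is a global minimizer with finite value.*

Minimizing (1) over $(t,\beta,b)$ puts it in the form (2). The same holds with any number of upper layers and any nonnegative penalty on them, including the $l_0+l_1$ variation proposed in [19]. LassoNet is obtained by including the skip weight in $\theta_{(j)}$ and setting $\omega=\infty$ where its hierarchy constraint fails. The functions $\Phi$ and $\omega$ may depend on $n$, $p$ and even $f$.

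To allow for tuning, we consider a family of $H$ criteria, each of width at most $m$. We say that the family *discards* feature $j$ if, with probability tending to one, every minimizer of every member has $\hat\theta_{(j)}=0$. This covers any data-driven choice from a fixed grid, such as cross-validation.

Suppose that the classes are balanced and the only relevant feature is discarded. Then, with probability tending to one, every classifier that reads only the selected features has risk exactly $1/2$. Refitting on these features, or applying the adaptive step of [5], cannot help.

## 3. The Threshold for Keeping a Relevant Feature

All limits are as $n\to\infty$. The function $f$ and the numbers $p,s,m,H,\tilde\epsilon$ may depend on $n$. The first assumption gives a design with no correlation among the predictors.

**Assumption 1.** *(Sparsity and design) $X\sim N(0,I_p)$, and $f$ depends only on the coordinates in a set $S$ of size $s\le p/2$.*

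The second assumption is the variance condition of [19].

**Assumption 2.** *(Bounded probabilities) $\tilde\epsilon\le f\le1-\tilde\epsilon$, where $\tilde\epsilon>0$ may tend to zero.*

The third introduces an effective logarithmic dimension.

**Assumption 3.** *(Dimension) $L=L_n$ satisfies $L\to\infty$, $L\le\log\dfrac{p}{n^2mH}$ and $\log(1/\tilde\epsilon)=o(L)$.*

For $j\in S$, let $U=(Y,X_{S\setminus\{j\}})$ and $Q=\gamma\otimes P_U$, where $\gamma=N(0,1)$. Define

$$J_j(\tau)=\inf_Z\left\{\mathrm{KL}(P_{Z,U}\,\|\,Q)+\frac{E(X_j-Z)^2}{2\tau}\right\},\tag{3}$$

where $Z$ ranges over real random variables jointly distributed with $(X_j,U)$. This is the optimal value in one step of the Jordan–Kinderlehrer–Otto scheme [12], and a multiple of a proximal optimal transport divergence [2]. Taking $Z=X_j$ shows that $J_j(\tau)$ is at most the conditional mutual information $I(X_j;Y\mid X_{S\setminus\{j\}})$. Moreover, $J_j(\tau)$ is nonincreasing in $\tau$ and $\tau J_j(\tau)$ is nondecreasing. When $s=1$, we take $S=\{1\}$, regard $f$ as a function on $\mathbb R$, and write $J=J_1$.

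Our main result is the following.

**Theorem 1.** *There is a numerical constant $c_0\in(0,1/16]$ with the following property. Fix $\epsilon\in(0,1)$, let Assumptions 1–3 hold, and suppose that $\tau=L/n\le c_0\epsilon^2$. If $j\in S$ and*

$$J_j(\tau)\le(1-\epsilon)\tau,$$

*then every family of $H$ input-penalized criteria of width at most $m$ discards feature $j$.*

The proof writes the relevant column as a linear combination of auxiliary columns, with coefficients of $l_1$ norm less than one. These columns can do whatever the relevant column does, at a smaller penalty. They also resemble the irrelevant columns so closely that, by exchangeability, adding them does not lower the optimum. A minimizer that used the relevant column would contradict this.

The constant in Theorem 1 cannot be improved.

**Theorem 2.** *Fix $\epsilon>0$ and let Assumptions 1 and 2 hold with $s=1$. Suppose that $\log(n/\tilde\epsilon)=o(\log p)$ and $\tau=(\log p)/n\to0$. If*

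$$J(\tau)\ge(1+\epsilon)\tau,$$

*then there is a criterion of width one with $\omega(v)=|v|$ such that, with probability tending to one, minimizers exist and all of them have $\hat\theta_1\ne0$.*

This criterion is built from $f$ and is not the logistic likelihood. It does not use the index of the relevant feature, since (2) treats all columns alike. The two theorems meet in the ultra-high-dimensional regime

$$\log(nmH/\tilde\epsilon)=o(\log p),\qquad\log p=o(n).\tag{4}$$

**Corollary 1.** *Let Assumptions 1 and 2 and condition (4) hold with $s=1$, and put $\tau=(\log p)/n$. If $\limsup J(\tau)/\tau<1$, every family discards the relevant feature. If $\liminf J(\tau)/\tau>1$, some criterion keeps it in the sense of Theorem 2.*

For the first claim, take $L=\log(p/(n^2mH))\sim\log p$ and use $J(L/n)\le J(\tau)(\log p)/L$. The second is Theorem 2.

The next proposition makes these results easy to apply. For $0<a<1$, write $f_{a,k}(x)=(1+a\sin kx)/2$.

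**Proposition 1.** *Let Assumptions 1 and 2 hold with $s=1$.*

*(i) If $f$ is continuous and $\Psi$ is a bounded primitive of $2f-1$, then*

$$J(\tau)\le\tfrac12E\big[(X_1^2+\tau^{-1})\Psi(X_1)^2\big].$$

*(ii) If $f=f_{a,k}$ with $a$ fixed, $\tau\to0$ and $k^2\tau\to\infty$, then $J(\tau)\sim a^2/(4k^2\tau)$.*

If $\|\Psi\|_\infty\le\tau\le1/2$, part (i) gives $J(\tau)\le3\tau/4$. Hence, under Assumptions 1–3 with $s=1$ and continuous $f$, every family discards the relevant feature whenever

$$\|\Psi\|_\infty\le L/n\le c_1:=c_0/16.\tag{5}$$

The last theorem covers the uniform design used in the simulations of [19], as well as nonconvex bridge penalties.

**Theorem 3.** *Let the features be independent and uniform on $[-1,1]$. Let $f$ be a continuous function of $x_1$ with $0<f<1$ and $Ef(X_1)=1/2$, and put $\Psi(x)=\int_{-1}^x(2f-1)$. Suppose that $n^2mH=o(p)$, and consider $H$ criteria of width at most $m$ and fixed degree $q$.*

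*(i) If $\|\Psi\|_\infty=o(n^{1/2-2/q})$, the family discards feature 1.*

*(ii) Suppose instead that $q=1$ and that every column is rescaled to length $\sqrt n$ before fitting. With probability tending to one, imposing $\theta_{(1)}=0$ multiplies the infimum of each criterion by at most $1+12\sqrt n\|\Psi\|_\infty$.*

## 4. Examples

In all four examples the design is Gaussian, $s=1$, and the classes are balanced.

### 4.1. Example 1: An Exact Sample Size

Let $f=f_{a,k}$ with $a$ fixed and $k\to\infty$. The Bayes risk tends to $1/2-a/\pi$. Under (4), the critical sample size is

$$n^*=\frac{2k}{a}\log p.$$

Indeed, if $n\le(1-\epsilon)n^*$, Proposition 1(i) with $\Psi(x)=-(a/k)\cos kx$ gives $\limsup J(\tau)/\tau\le(1-\epsilon)^2$. Every family therefore discards the feature. If $n\ge(1+\epsilon)n^*$, then $\tau\le\tau'=a/(2k(1+\epsilon))$. Part (ii) gives $J(\tau)/\tau\ge J(\tau')/\tau'\to(1+\epsilon)^2$, so some criterion keeps it.

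For comparison, let $k$ be an unknown positive integer, at most $p$. Maximize

$$\frac1n\sum_{i=1}^n(2y_i-1)\sin(k'x_{ij})$$

over $j,k'\in\{1,\dots,p\}$. The mean is zero for $j\ne1$, and is $\frac a2\big(e^{-(k-k')^2/2}-e^{-(k+k')^2/2}\big)$ for $j=1$. The mean at $(1,k)$ thus exceeds every other mean by at least $a/8$. By Hoeffding's inequality, this screening rule finds $(1,k)$, and hence $C^*$, with probability at least $1-p^2e^{-na^2/512}$. So $n\ge1100a^{-2}\log p$ suffices, whatever the frequency.

### 4.2. Example 2: An Exponential Gap

Take $f=f_{a,p}$ with $a$ fixed, and suppose only that $n^2mH=o(p)$. Condition (5) holds eventually with $L=\min\{\sqrt n,\log(p/(n^2mH))\}$. Screening recovers the Bayes classifier from $O(\log p)$ observations. Every input-penalized network still has risk $1/2$, with probability tending to one, for all $n=o(\sqrt{p/(mH)})$.

### 4.3. Example 3: A Correctly Specified Network

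Let $\eta^0$ vanish outside $[-1,1]$ and be an odd triangle wave of amplitude one with $k$ periods inside it. This is a single-layer ReLU network with $2k+2$ nodes. Put $f=1/(1+e^{-\eta^0})$. The Bayes risk is bounded away from $1/2$. The function $2f-1=\tanh(\eta^0/2)$ integrates to zero over each period, so it has a primitive with $\|\Psi\|_\infty\le1/(2k)$.

Under (4), condition (5) shows that every family fails when $n\le k\log p$. Thus a sample size of order $\log p$ times the width of the true network is necessary, even with one relevant feature and any fitted architecture.

Now fix $c>0$ and an integer $k\ge\max(2/c,1/c_1)$. If $p\ge e^{cn}$ and $\log(mH)=o(n)$, then (5) holds with $L=n/k$. One fixed network therefore makes all these estimators inconsistent, however small $c$ is. The growth conditions in Theorem 1 of [19] admit $p=e^{cn}$ when $m$ and $s$ are fixed, so those conditions alone cannot ensure consistency. We make no claim that this example meets the local convexity and identifiability assumptions of [19], whose proof also uses bounded features.

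### 4.4. Example 4: Hölder Classes

Fix $\nu\in(0,1)$ and consider functions of one unknown feature with $|f(x)-f(x')|\le|x-x'|^\nu$. Suppose that $\log(nmH)=o(\log p)$ and $\log p=o(n)$. Take $L=\log(p/(n^2mH))$, $k=(n/L)^{1/(1+\nu)}$ and $a=k^{-\nu}$. Then $f_{a,k}$ belongs to the class and satisfies (5). With probability tending to one, every fitted classifier has

$$R(\hat C)-R(C^*)=\frac{1+o(1)}{\pi}\Big(\frac{\log p}{n}\Big)^{\nu/(1+\nu)}.$$

In contrast, minimize the training error over one-feature histogram rules on $[-\log n,\log n]$ with cell width $d=(\log n/n)^{1/(2\nu+1)}$. There are $p\,2^{O(\log n/d)}$ such rules, and the best has excess risk $O(d^\nu)$. Hoeffding's inequality gives excess risk

$$O_P\Big((\log n/n)^{\nu/(2\nu+1)}+\sqrt{(\log p)/n}\Big).$$

If $\log p\asymp n^\zeta$ with $\nu/(2\nu+1)<\zeta<1$, input-penalized networks of any depth therefore miss the minimax rate by a power of $n$.

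## 5. Discussion

The obstruction found here belongs to the input penalty, so changes to the hidden layers cannot remove it. It is also distinct from the difficulty of nonconvex optimization, since it holds at the global optimum. Our results say nothing about local minimizers or early stopping.

Two other restrictions are worth noting. The proofs use homogeneity, so they do not cover penalties that become flat, such as SCAD. The exact removal of a feature also uses small fluctuations in column lengths. For columns rescaled to a common length we prove only Theorem 3(ii), which bounds the effect of the feature on the optimal value.

It remains open to find the exact threshold for (1) with a given activation, and to find a tractable criterion that attains the threshold of Corollary 1 without knowing $f$.

## Appendix A. Proofs

We first establish four lemmas. Below, $C$ denotes a numerical constant that may change, $\|\cdot\|$ is the Euclidean norm, and "w.h.p." means with probability tending to one.

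Fix a criterion. For a finite list $\mathcal A$ of vectors in $\mathbb R^n$, let $V(\mathcal A)$ be the infimum of (2) when the design matrix has these columns. This value does not depend on their order and cannot increase when columns are added. As a partial infimum of a Borel function, it is universally measurable. We write $\mathbf X_{-j}$ for the columns of $\mathbf X$ other than the $j$th.

Part (i) of the first lemma is a sampling argument of the kind used in geometric optimization [8].

**Lemma A1.** *(i) If $w_1,\dots,w_{N+M}$ are i.i.d. and independent of $(\mathcal A,y)$, then*

$$P\{V(\mathcal A,w_1,\dots,w_{N+M})<V(\mathcal A,w_1,\dots,w_N)\}\le\frac{nmM}{N+M}.$$

*(ii) Suppose that $x_{(j)}=\sum_{l=1}^Mc_lw_l$ and $V(\mathbf X_{-j},w_1,\dots,w_M)=V(\mathbf X_{-j})$. Then, whenever $F(\theta)<\infty$,*

$$V(\mathbf X_{-j})\le F(\theta)+\Big(\sum_l|c_l|^q-1\Big)\omega(\theta_{(j)}).$$

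*In particular, if $\sum_l|c_l|^q<1$, every minimizer has $\hat\theta_{(j)}=0$.*

**Proof.** (i) Consider any design and any $\theta$ with finite penalty and more than $nm$ nonzero rows. There is a nontrivial relation $\sum_jv_jx_{(j)}\theta_{(j)}^T=0$ among these rows. Multiplying row $j$ by $1+tv_j$ leaves $\mathbf X\theta$ unchanged. The values of $t$ for which all these factors are nonnegative form a segment or a half-line. The penalty is concave and nonnegative there, so it is smallest at a finite endpoint, where a row vanishes. Repeating this step leaves at most $nm$ nonzero rows.

There are finitely many supports. Hence some set of at most $nm$ of the $w_l$, together with $\mathcal A$, has the same value $V$ as the full list. Apply an independent uniform permutation to the $w_l$, which does not change their law. That set meets the last $M$ positions with probability at most $nmM/(N+M)$.

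(ii) Delete column $j$ and give $w_l$ the row $c_l\theta_{(j)}$. This preserves $\mathbf X\theta$ and proves the inequality. The last claim follows because $\inf F\le V(\mathbf X_{-j})$. □

The next lemma is known. Its Gaussian form goes back to Gluskin [10], and the argument by $\epsilon$-nets is as in [15].

**Lemma A2.** *Let $w_1,\dots,w_M$ be i.i.d. in $\mathbb R^n$, with $P(v^Tw_1\ge r)\ge\kappa$ for all unit vectors $v$. If $M\ge Cn\kappa^{-1}\log(2/\kappa)$, their convex hull contains the centered ball of radius $r$ with probability at least $1-e^{-n}$.*

**Proof.** The $\epsilon$-net theorem [3] states that, for a class of VC dimension $d$, a sample of size $C\kappa^{-1}(d\log(2/\kappa)+t)$ meets every member of probability at least $\kappa$, except with probability $e^{-t}$. Half-spaces have $d=n+1$. So the support function of the hull is at least $r$ in every direction. □

Since $f$ varies with $n$, we need a law of large numbers for (3) that is uniform in the distribution.

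**Lemma A3.** *Let Assumptions 1 and 2 hold, $L\to\infty$ and $\log(1/\tilde\epsilon)=o(L)$. Put $\tau=L/n$, $J=J_j(\tau)$ and $\bar L=\max(L,nJ)$.*

*(i) There is a variable $Z'$, jointly distributed with $(X_j,U)$ and with density $\rho'=dP_{Z',U}/dQ$, such that i.i.d. copies satisfy*

$$\sum_{i=1}^n\Big[\log\rho'(Z_i',U_i)+\frac{(X_{ij}-Z_i')^2}{2\tau}\Big]\le nJ+o_P(\bar L).$$

*(ii) If $s=1$, there are bounded continuous functions $g,h$ on $\mathbb R\times\{0,1\}$ with*

$$E_Qe^g=1,\qquad h(x,y)\le g(z,y)+\frac{(x-z)^2}{2\tau}\quad\text{for all }x,z,y,\tag{A1}$$

*and $\sum_ih(X_{i1},Y_i)\ge nJ-o_P(\bar L)$.*

**Proof.** (i) Choose $Z$ within $1/n$ of the infimum in (3). Let $\rho=dP_{Z,U}/dQ$ and

$$\xi=\log\rho(Z,U)+\frac{(X_j-Z)^2}{2\tau}.$$

Then $E\xi\le J+1/n$ and $Ee^{-\xi}\le1$. The nonnegative function $\chi(u)=u-1+e^{-u}$ therefore has $E\chi(\xi)\le2\bar L/n$.

Put $B=\sqrt L+\log(1/\tilde\epsilon)$, so that $B\to\infty$ and $B=o(L)$. We have $\chi(u)\ge u^2/2$ for $u\le0$ and $\chi(u)\ge u^2/(u+2)$ for $u\ge0$. Thus $(u\wedge B)^2\le(B+2)\chi(u)$, and

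$$\pi_0:=P(\xi>B)\le\frac{2\bar L}{n(B-1)}=o(\bar L/n),\qquad n\operatorname{Var}(\xi\wedge B)\le2(B+2)\bar L=o(\bar L^2).\tag{A2}$$

Let $Z'=Z$ on $\{\xi\le B\}$ and $Z'=X_j$ otherwise. The density of $(X_j,U)$ with respect to $Q$ is $P(y\mid x_S)/P(y\mid x_{S\setminus\{j\}})\le e^B$. Let $\rho_0$ be the density of the part of this law carried by $\{\xi>B\}$. Then $\rho_0\le e^B$, $\int\rho_0\,dQ=\pi_0$, and

$$\rho'\le\rho\,1_{\{\rho\le e^B\}}+\rho_0\le2e^B.$$

Define $\xi'$ as $\xi$, with $Z',\rho'$ in place of $Z,\rho$. On $\{\xi\le B\}$ we have $\xi'\le\xi+(\rho_0/\rho)(Z,U)$, and elsewhere $\xi'\le B+\log2$. Hence

$$\xi'\le\xi\wedge B+\Delta,\qquad\Delta=(\rho_0/\rho)(Z,U)+1_{\{\xi>B\}},\qquad E\Delta\le2\pi_0.$$

Since $E\xi'\ge J$, it follows that $J-2\pi_0\le E(\xi\wedge B)\le J+1/n$. Chebyshev's inequality and (A2) give

$$\sum_i(\xi_i\wedge B)=nJ+o_P(\bar L).\tag{A3}$$

Markov's inequality gives $\sum_i\Delta_i=o_P(\bar L)$, which proves (i).

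(ii) We use the duality in Theorem 3.1 of [2]. For a law $\mu$ on $\mathbb R$ with finite second moment, it states that

$$\inf_{\mu'}\Big\{\mathrm{KL}(\mu'\|\gamma)+\frac{W_2^2(\mu,\mu')}{2\tau}\Big\}=\sup\Big\{\int h\,d\mu-\log\int e^g\,d\gamma\Big\},$$

with the supremum over bounded continuous $g,h$ such that $h(x)\le g(z)+(x-z)^2/(2\tau)$. The quantity $J$ is the average over $Y$ of the left side at $\mu=P_{X_1\mid Y}$. Applying the duality for each label and subtracting constants gives (A1) with $Eh(X_1,Y)\ge J-1/n$.

Let $\Sigma=\sum_i[\xi_i-h(X_{i1},Y_i)]$, so that $E\Sigma\le2$. By (A1), each summand is at least $(\log\rho-g)(Z_i,Y_i)$, so $Ee^{-\Sigma}\le1$. Thus $E\chi(\Sigma)\le2$ and $\Sigma=O_P(1)$. Now use (A3). □

The last lemma is a form of the Gaussian min-max theorem [11,18]. Zhou et al. [21] combine that theorem with Moreau envelopes of a loss to bound generalization error. We use the same combination at a large-deviation scale.

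**Lemma A4.** *Let $\mathcal K\subset\mathbb R^N\times\mathbb R^n$ be compact. Let $G\in\mathbb R^{n\times N}$, $u\in\mathbb R^n$ and $v\in\mathbb R^N$ have independent standard Gaussian entries. Then*

$$P\{\exists(\theta,z)\in\mathcal K:G\theta=z\}\le2P\big\{\exists(\theta,z)\in\mathcal K:\big\|\,\|\theta\|u-z\big\|\le v^T\theta\big\}.$$

**Proof.** Gordon's inequality [11] concerns finite centered Gaussian arrays $A_{ab},B_{ab}$ whose covariances agree within each row and are at least as large for $A$ between rows. It states that $\min_a\max_b(A_{ab}-c_{ab})$ stochastically dominates $\min_a\max_b(B_{ab}-c_{ab})$ for any constants $c_{ab}$. It extends to continuous processes on compact sets by approximation.

Index rows by $(\theta,z)\in\mathcal K$ and columns by unit vectors $e$. With an independent $u_0\sim N(0,1)$, take $A=e^TG\theta+\|\theta\|u_0$, $B=\|\theta\|e^Tu-v^T\theta$ and $c=e^Tz$. The covariances differ by $(\|\theta\|\|\theta'\|-\theta^T\theta')(1-e^Te')$, which is nonnegative and vanishes within rows. If $G\theta=z$ for some pair and $u_0\le0$, the first min-max is at most zero. The second is at most zero exactly on the event on the right of the lemma. □

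We also record a density ratio. For $0\le\delta\le1/2$, the log-density of $N(0,I_n)$ with respect to $N(0,(1-\delta)^2I_n)$ is

$$\Lambda_\delta(z)=\tfrac12\|z\|^2\big((1-\delta)^{-2}-1\big)+n\log(1-\delta).$$

Taylor expansion gives

$$|\Lambda_\delta(z)-n\delta^2|\le C\big(n\delta^3+\delta\,\big|\|z\|^2-n\big|\big).\tag{A4}$$

### Proof of Theorem 1

Write $x=x_{(j)}$ and set

$$\epsilon'=\epsilon/8,\qquad r^2=\frac{2L}{1+2\epsilon'},\qquad M=\big\lceil ne^{L/(1+\epsilon')}\big\rceil.$$

*Step 1: auxiliary noise columns.* Draw standard Gaussian columns $\mathcal W=(w_1,\dots,w_M)$ independently of everything else. Since $P(N(0,1)\ge r)=\exp\{-L/(1+2\epsilon')-O(\log L)\}$, Lemma A2 shows that their hull contains the ball of radius $r$ w.h.p.

These columns and the at least $p/2$ irrelevant columns are i.i.d. and independent of the remaining data. By Lemma A1(i),

$$V(\mathbf X_{-j},\mathcal W)=V(\mathbf X_{-j})\quad\text{for all }H\text{ criteria},\tag{A5}$$

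except with probability at most $2HnmM/p\le4e^{-\epsilon'L/(1+\epsilon')}\to0$.

*Step 2: a displaced copy of $x$.* Generate $z=(Z_1',\dots,Z_n')$ from the $(X_{ij},U_i)$ as in Lemma A3(i), using fresh randomness. Put

$$D=\sum_i\log\rho'(z_i,U_i),\qquad W=\frac{\|x-z\|^2}{2\tau}.$$

Then $D+W\le(1-\epsilon)L+o_P(L)$. Since $Ee^{-D}\le1$, we have $D\ge-o_P(L)$. So w.h.p. $W\le L$, that is, $\|x-z\|\le\tau\sqrt{2n}$.

Let $\delta$ be the smallest multiple of $1/n$ strictly greater than $\|x-z\|/r$. Since $n\|x-z\|^2/r^2=(1+2\epsilon')W$, w.h.p.

$$\delta\le2\sqrt\tau\le\tfrac12,\qquad n\delta^2\le(1+2\epsilon')W+2.$$

Also $\|x\|=\sqrt n+O_P(1)$, so $|\|z\|^2-n|\le CL+O_P(\sqrt n)$. By (A4),

$$D+\Lambda_\delta(z)\le(1-\epsilon+2\epsilon'+C\sqrt\tau)L+o_P(L).$$

Choose $c_0$ so that $C\sqrt{c_0}\le1/8$. Then w.h.p.

$$D+\Lambda_\delta(z)\le(1-\epsilon/2)L.\tag{A6}$$

*Step 3: the dilated copy does not lower the optimum.* Fix a multiple $d$ of $1/n$ in $(0,1/2]$. Let $A_d$ be the event that

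$$V\big(\mathbf X_{-j},\mathcal W,z/(1-d)\big)<V(\mathbf X_{-j},\mathcal W)$$

for some criterion. This event depends only on $(z,y,\mathbf X_{-j},\mathcal W)$.

Consider the law under which $z\sim N(0,(1-d)^2I_n)$ is independent of $(y,\mathbf X_{-j},\mathcal W)$, whose distribution is unchanged. Under this law $z/(1-d)$ is one more irrelevant column, so $A_d$ has probability at most $2Hnm/p$ by Lemma A1(i). The actual law has density $\exp\{D+\Lambda_d(z)\}$ with respect to it. Therefore

$$P\{A_d,\ D+\Lambda_d(z)\le(1-\epsilon/2)L\}\le\frac{2Hnm}{p}e^{(1-\epsilon/2)L}\le\frac2ne^{-\epsilon L/2}.$$

Sum over the at most $n$ values of $d$ and use (A6). It follows that w.h.p. $A_\delta$ does not occur.

*Step 4: substitution.* By Step 1,

$$x=(1-\delta)\,\frac{z}{1-\delta}+\sum_lc_lw_l,\qquad\sum_l|c_l|\le\frac{\|x-z\|}{r}<\delta.$$

The coefficients have $l_1$ norm less than one. By (A5) and Step 3, adding these $M+1$ columns to $\mathbf X_{-j}$ leaves $V$ unchanged for every criterion. Lemma A1(ii) completes the proof. □

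### Proof of Theorem 2

Put $L=\log p$ and $c=1+\epsilon/2$, and take $g,h$ from Lemma A3(ii). Define the compact set

$$T_y=\Big\{z\in\mathbb R^n:\ \big|\|z\|-\sqrt n\big|\le L^{1/4},\ \sum_ih(z_i,y_i)\ge cL\Big\}.$$

Let $\Phi(z,y)=0$ on $T_y$ and $\Phi(z,y)=\infty$ elsewhere. By Lemma A3(ii), $x_{(1)}\in T_y$ w.h.p. On this event minimizers exist and have $\|\hat\theta\|_1\le1$. It suffices to show that w.h.p. no $\theta$ with $\theta_1=0$ and $\|\theta\|_1\le1$ has $\mathbf X\theta\in T_y$.

*Step 1: one coordinate must dominate.* By Bernstein's inequality, w.h.p. all entries of $\mathbf X^T\mathbf X/n-I$ are at most $C\sqrt\tau$ in absolute value. Any $\theta$ as above then satisfies

$$1-2\sqrt\tau\le\|\mathbf X\theta\|^2/n\le\|\theta\|_\infty+C\sqrt\tau.$$

So $|\theta_j|=1-\delta$ for some $j\ne1$ and $0\le\delta\le\delta_0:=(C+2)\sqrt\tau$. There are fewer than $2p$ choices of $j$ and its sign. By symmetry, it is enough to show that the event

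$$\mathcal E=\{\exists\,\delta\in[0,\delta_0],\ \|\theta'\|_1\le\delta:\ (1-\delta)x_{(2)}+G\theta'\in T_y\}$$

has probability $o(1/p)$, where $G$ consists of columns $3,\dots,p$.

*Step 2: comparison.* Apply Lemma A4 conditionally on $(y,x_{(2)})$. It bounds $P(\mathcal E)$ by twice the probability that, for some $0\le\sigma\le\delta\le\delta_0$, the vector $w=(1-\delta)x_{(2)}+\sigma u$ lies within $\delta\|v\|_\infty$ of $T_y$.

Put $\kappa=\max\{1,\|v\|_\infty^2/(2L)\}$. Outside an event of probability $O(p^{-2})$, we have $\kappa\le3$ and $\|u\|,\|x_{(2)}\|\le2\sqrt n$. Round $\delta$ and $\sigma$ down to multiples of $n^{-2}$. For large $n$, one of at most $n^4$ pairs then satisfies

$$\operatorname{dist}(w,T_y)\le\delta\sqrt{2\kappa L}+1/n.\tag{A7}$$

*Step 3: a fixed pair.* Fix $(\delta,\sigma)$ and condition on $v$, with $\kappa\le3$. By (A1) and the definition of $T_y$, event (A7) implies

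$$\sum_ig(w_i,y_i)\ge cL-\kappa n\delta^2-1,\qquad\big|\|w\|-\sqrt n\big|=o(\sqrt L).$$

All error terms here and below are uniform in $\delta,\sigma,\kappa$.

The vector $w$ is independent of $y$ and has law $N(0,(1-\delta')^2I_n)$, where $\delta-\delta^2\le\delta'\le\delta$. By (A4), on (A7) its density with respect to $N(0,I_n)$ is $\exp\{-n\delta^2+o(L)\}$. Jensen's inequality gives $E_Qe^{g/\kappa}\le1$. By Markov's inequality, the conditional probability of (A7) is therefore at most

$$\exp\Big\{-n\delta^2-\frac{cL-\kappa n\delta^2}{\kappa}+o(L)\Big\}=e^{-cL/\kappa+o(L)}\le e^{(\kappa-2\sqrt c)L+o(L)}.$$

Finally,

$$E\big[e^{\kappa L};\kappa\le3\big]\le p+p\,E\big[e^{v_1^2/2};|v_1|\le\sqrt{6L}\big]=p^{1+o(1)}.$$

Since $n^4=p^{o(1)}$ and $c>1$, we obtain $P(\mathcal E)\le p^{1-2\sqrt c+o(1)}+O(p^{-2})=o(1/p)$. □

### Proof of Proposition 1

Write $X=X_1$, and let $\varphi$ be the standard Gaussian density.

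(i) The map $\mathcal T_y(x)=x+(2y-1)\Psi(x)$ is an increasing bijection of $\mathbb R$ with derivative $2P(Y=y\mid X=x)$. For $Z=\mathcal T_Y(X)$, the joint density of $(Z,Y)$ at $(\mathcal T_y(x),y)$ is thus $\varphi(x)/2$. The entropy of $Y$ is at most $\log2$, so

$$\mathrm{KL}(P_{Z,Y}\|Q)\le\tfrac12E(Z^2-X^2)=E[X\Psi(X)\Psi'(X)]+\tfrac12E\Psi(X)^2=\tfrac12E[X^2\Psi(X)^2].$$

The last step is Gaussian integration by parts. Adding $E\Psi(X)^2/(2\tau)$ proves (i).

(ii) The upper bound follows from (i) with $\Psi(x)=-(a/k)\cos kx$. For the lower bound, put $A=a/(k^2\tau)\to0$ and

$$h(x,y)=(2y-1)A\sin kx,\qquad g(z,y)=\max_x\Big\{h(x,y)-\frac{(x-z)^2}{2\tau}\Big\}.$$

The maximand is strictly concave because $a<1$, and its maximizer solves $\mathcal T_y(x)=z$. The function $g(\cdot,y)$ has period $2\pi/k$ and is bounded by $A$. Substituting $z=\mathcal T_y(x)$ shows that its mean over a period equals the mean of

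$$\Big((2y-1)A\sin kx-\frac{aA}{2}\cos^2kx\Big)\big(1+(2y-1)a\sin kx\big),$$

which is $aA/4$.

Since $k\to\infty$, the law of $kX$ modulo $2\pi$ tends to the uniform law in total variation. Hence $\log E_Qe^g=aA/4+o(A)$ and $Eh(X,Y)=aA/2+o(A)$. For any $Z$, we have $\mathrm{KL}(P_{Z,Y}\|Q)\ge Eg(Z,Y)-\log E_Qe^g$. By the definition of $g$,

$$J(\tau)\ge Eh(X,Y)-\log E_Qe^g=aA/4+o(A).\qquad\square$$

### Proof of Theorem 3

Since $\Psi(\pm1)=0$, the maps $\mathcal T_y$ above are bijections of $[-1,1]$. The same change of variables shows that the vector $z$ with entries $z_i=\mathcal T_{y_i}(x_{i1})$ is uniform on $[-1,1]^n$ and independent of $(y,\mathbf X_{-1})$. Also $\|x_{(1)}-z\|\le\sqrt n\|\Psi\|_\infty$.

For a uniform column $w$ and a unit vector $v$, we have $E(v^Tw)^2=1/3$ and $E(v^Tw)^4\le1/3$. Symmetry and the Paley–Zygmund inequality give $P(v^Tw\ge1/3)\ge2/27$. By Lemma A2, the hull of $M=\lceil Cn\rceil$ fresh uniform columns $w_l$ contains the ball of radius $1/3$ w.h.p. By Lemma A1(i), adding $M+1$ fresh columns to $\mathbf X_{-1}$ lowers one of the $H$ values $V$ with probability $O(n^2mH/p)=o(1)$.

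(i) Write $x_{(1)}-z=\sum_lc_lw_l$ with $\sum_l|c_l|\le3\sqrt n\|\Psi\|_\infty$. Hölder's inequality gives

$$\sum_l|c_l|^q\le b_n:=M^{1-q}\big(3\sqrt n\|\Psi\|_\infty\big)^q=o(1/n).$$

Put $\delta=b_n/q+n^{-2}$, so that $(1-\delta)^q+b_n<1$. The law of $z/(1-\delta)$ is within $n\delta=o(1)$ of the uniform law in total variation. So w.h.p. adding this column and the $w_l$ lowers none of the values $V$. Apply Lemma A1(ii) to $x_{(1)}=(1-\delta)\cdot z/(1-\delta)+\sum_lc_lw_l$.

(ii) Mark rescaled columns by a tilde. The columns $\tilde z$ and $\tilde w_l$ and the rescaled irrelevant columns are i.i.d. and independent of $y$, so Lemma A1(i) applies as before. Rescaling lengthens the $w_l$, so their symmetric hull still contains the ball of radius $1/3$. W.h.p. $\|z\|\ge\sqrt n/2$, and then

$$\|\tilde x_{(1)}-\tilde z\|\le\frac{2\sqrt n\,\|x_{(1)}-z\|}{\|z\|}\le4\sqrt n\|\Psi\|_\infty.$$

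Thus $\tilde x_{(1)}=\tilde z+\sum_lc_l\tilde w_l$ with $\sum_l|c_l|\le12\sqrt n\|\Psi\|_\infty$. Apply Lemma A1(ii) and use $\omega(\theta_{(1)})\le F(\theta)$. □
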